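# Smoothing Heavy-Tailed Data by Penalized Least Squares: the Best Rate Exponents on Besov Balls.

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine how well penalized least squares can recover a curve from heavy-tailed data when the penalty may be chosen freely. The curve lies in a ball of the Besov space $B^s_{p,p}$ with $s>1/p$, the design is equispaced, and the loss is the $L^r$ norm over the design points. The errors are independent and centred, with tails $\mathcal O(u^{-q})$, $q\ge2$. For all $1\le p,r\le\infty$ we find, up to logarithmic factors, the best rate attainable with a penalty fixed in advance, and the best rate attainable with a convex one. For $r\le2$ a convex penalty attains the Gaussian exponent under finite variance alone. For larger $r$ every penalty may lose a power of the sample size, and convex penalties may lose more than nonconvex ones. The lower bounds hold for Student errors.

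*Keywords and phrases:* Nonparametric regression, regularization, heavy tails, wavelets, Besov spaces, minimax rates, proximity operators.

## 1. Introduction and summary.

Suppose that we observe $Y_i=g(x_i)+\epsilon_i$ at the points $x_i=i/m$, $i=0,\dots,m-1$, where $m=2^n$. The errors are independent with mean zero, and for some $q\ge2$ and $Q<\infty$,

$$\mathbb P(|\epsilon_i|>u)\le Q\,u^{-q},\qquad u\ge1. \tag{1.1}$$

Errors with bounded variances satisfy (1.1) with $q=2$, and so does Student's law with $q$ degrees of freedom for general $q$. The function $g$ belongs to a ball $\mathcal B$, centred at zero, of $B^s_{p,p}([0,1])$, where $1\le p\le\infty$ and $s>1/p$. We identify a function with its vector of values at the design points and measure errors by

$$\|v\|_r=\Big(\frac1m\sum_i|v_i|^r\Big)^{1/r},\qquad \|v\|_\infty=\max_i|v_i|.$$

A *penalized estimator* is a measurable map $\hat g$ such that, for every data vector $y$,

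$$\hat g(y)\in\arg\min_{f\in\mathbb R^m}\Big\{\sum_i(y_i-f_i)^2+J(f)\Big\}. \tag{1.2}$$

The penalty $J:\mathbb R^m\to(-\infty,\infty]$, $J\not\equiv\infty$, may depend on everything except $g$ and the data. With their tuning parameters fixed, smoothing splines, tapered wavelet series, soft and hard thresholding and total variation denoising are of this form. So is exact least squares over any set of functions.

Antoniadis (1996) studied (1.2) with a Sobolev penalty in a coiflet basis. In simulations with Student errors, judged among other criteria by $\|\cdot\|_2$ and $\|\cdot\|_\infty$, this linear smoother appeared less sensitive to the error law than thresholding. Linear smoothers, however, miss the minimax rate on many Besov balls. He suggested that non-Hilbertian penalties should give optimal methods for rather general error laws. Our purpose is to find out exactly how far this is true.

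For Gaussian errors the link between penalties and thresholding was developed by Antoniadis and Fan (2001), among others. Delyon and Juditsky (1996) treat wavelet estimators under non-Gaussian noise. Averkamp and Houdré (2005) show that soft thresholding keeps its Gaussian quadratic risk for symmetric errors with enough moments, always more than six. For heavier tails they pass to local medians, as do Brown, Cai and Zhou (2008), and so leave the framework (1.2). Han and Wellner (2019) and Kuchibhotla and Patra (2022) relate the rate of constrained least squares to the number of moments, and Mollenhauer et al. (2025) study ridge penalties.

These results concern particular procedures. Limits shared by whole classes of convex penalties are known in high-dimensional linear models (Celentano and Montanari (2022), Agiropoulos (2026)). We know of no earlier determination of the best rate over all penalties in the present problem.

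To describe the answer, put $s'=s-1/p$ and $\rho=1/r$, and let

$$\gamma_1=\frac{s}{2s+1},\qquad \gamma_2=\frac{s'+\rho}{2s'+1},\qquad \gamma_3=\rho+\frac{s'(1-1/q)}{s'+1},\qquad \gamma_4=\frac{s'+\rho}{s'+1+1/q},$$

$$\gamma_5=\frac{\rho(1-\rho)+s(1-1/q)}{s+1-\rho},\qquad \gamma_6=\frac{\rho(1-\rho)+s'(1-1/q)}{s'+1-\rho}.$$

We prove that the best worst-case risk is $m^{-\gamma}$, up to a power of $\log m$, where $\gamma$ equals

$$\begin{aligned}\gamma_{\rm all}&=\min(\gamma_1,\gamma_2)&&\text{for arbitrary estimators,}\\ \gamma_{\rm pen}&=\min(\gamma_1,\dots,\gamma_5)&&\text{for penalized estimators,}\\ \gamma_{\rm cvx}&=\min(\gamma_1,\dots,\gamma_6)&&\text{for convex penalties.}\end{aligned} \tag{1.3}$$

The first line is the familiar Gaussian exponent (see Donoho et al. (1995)); the other two are our main result. All three agree when $r\le2$, so in mean square the suggestion of Antoniadis is correct, up to logarithms, under finite variance alone. For the maximum deviation it fails for every penalty when $q<2+1/s'$. For intermediate $r$ the three exponents can all differ.

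Section 2 collects the facts we need on Besov balls and constructs a family of convex functions from clipped wavelet coefficients. Section 3 proves the lower bounds and then builds penalties that attain them. Section 4 evaluates the exponents in examples.

## 2. Orthogonal multiwavelets and convex potentials.

Throughout, $m$ is sufficiently large and $\ell=\log m$. The constants $c,C>0$ do not depend on $m$, $g$ or the estimator, and depend on the errors only through $q$ and $Q$. We write $\langle u,v\rangle=\sum_iu_iv_i$ and $|v|^2=\langle v,v\rangle$. A half-open dyadic interval $I$ of length $h$ contains $N=mh$ design points; $N$ always has this meaning.

Fix a power of two $D>s$. Let $e_I(g)$ be the uniform distance on $I$ from $g$ to the polynomials of degree less than $D$. Let $\chi$ be a smooth function supported in $(0,1)$, with $0\le\chi\le1$ and $\chi=1$ on $[1/4,3/4]$, and let $\chi_I$ be its rescaling to $I$. We use two standard consequences of the descriptions of Besov spaces by local oscillations and by atoms, valid for $s>1/p$ (Triebel (1992)):

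$$g\in\mathcal B\ \Longrightarrow\ \sup|g|\le C\quad\text{and}\quad\Big(h\sum_{|I|=h}e_I(g)^p\Big)^{1/p}\le Ch^s, \tag{2.1}$$

$$\Big(h\sum_{|I|=h}|u_I|^p\Big)^{1/p}\le ch^s\ \Longrightarrow\ \sum_{|I|=h}u_I\chi_I\in\mathcal B. \tag{2.2}$$

Sums become maxima when $p=\infty$. Nothing else about $\mathcal B$ is used.

We work with a discrete version of the basis of Alpert (1993). To each dyadic $I$ with $N\ge2D$, attach $D$ orthogonal vectors $\psi_\alpha$ supported on $I$. They are polynomials of degree less than $D$ on each half of $I$, and are orthogonal to such polynomials on $I$. To $[0,1)$ attach in addition an orthogonal basis of these polynomials. Normalize by $|\psi_\alpha|^2=N$. Then every $v\in\mathbb R^m$ has the expansion

$$v=\sum_\alpha c_\alpha(v)\psi_\alpha,\qquad c_\alpha(v)=\langle v,\psi_\alpha\rangle/N.$$

Let $\Lambda_h$ be the set of indices attached to intervals of length $h$. On $D$ or more equispaced points, the maximum of a polynomial of degree less than $D$ is at most $C$ times its root mean square. Hence $\sum_{\alpha\in\Lambda_h}|\psi_\alpha(i)|\le\kappa$, with $\kappa$ depending only on $D$.

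For $g\in\mathcal B$ put $\theta_\alpha=c_\alpha(g)$, and let $\theta_I$ be the largest $|\theta_\alpha|$ attached to $I$. By (2.1) there is a constant $A\ge1$ such that

$$\|g\|_\infty\le A,\qquad\Big(h\sum_{|I|=h}\theta_I^p\Big)^{1/p}\le Ah^s,\qquad\text{and so}\quad\theta_I\le Ah^{s'}. \tag{2.3}$$

We next recall the link between penalties and convex functions, due to Moreau (1965) for convex penalties and to Gribonval and Nikolova (2020) in general. If $\hat g$ satisfies (1.2), then

$$\Phi(y)=\max_f\{\langle y,f\rangle-\tfrac12|f|^2-\tfrac12J(f)\}$$

is finite and convex, and $\hat g(y)$ belongs to its subdifferential $\partial\Phi(y)$. It follows that

$$\langle\hat g(y)-\hat g(y'),\,y-y'\rangle\ge0. \tag{2.4}$$

If $J$ is convex, then $2(y-\hat g(y))\in\partial J(\hat g(y))$, which gives

$$\langle\hat g(y)-\hat g(y'),\,y-y'\rangle\ge|\hat g(y)-\hat g(y')|^2. \tag{2.5}$$

Conversely, let $\Phi$ be any finite convex function, with conjugate $\Phi^*$. For the penalty $J(f)=2\Phi^*(f)-|f|^2$, the set of minimizers in (1.2) is $\partial\Phi(y)$. For the convex penalty $J=2\Phi^*$, the unique minimizer satisfies $\hat g\in\partial\Phi(y-\hat g)$.

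The usual protection against heavy tails is to clip the observations. Let $T_\tau$ clip each coordinate to $[-\tau,\tau]$. Shrinking the coefficients of $T_\tau y$ does not in general give a penalized estimator. The following lemma repairs this by changing the fit at the clipped observations only.

**Lemma 2.1.** *Let $H:\mathbb R\to\mathbb R$ be convex and $a$-Lipschitz. Then*

$$\Phi_{h,\tau,H}(y)=N\sum_{\alpha\in\Lambda_h}H\big(c_\alpha(T_\tau y)\big)+\kappa a\sum_i(|y_i|-\tau)_+$$

*is convex. Every subgradient $w$ at $y$ satisfies $\|w\|_\infty\le\kappa a$ and has the form*

$$w=\sum_{\alpha\in\Lambda_h}\beta_\alpha\psi_\alpha+o,\qquad\beta_\alpha\in\partial H\big(c_\alpha(T_\tau y)\big),\qquad|o_i|\le2\kappa a\,1\{|y_i|\ge\tau\}. \tag{2.6}$$

**Proof.** The function $H$ is a supremum of affine functions with slopes in $[-a,a]$. Therefore $\Phi_{h,\tau,H}$ is a supremum of functions of the form

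$$\text{constant}+\sum_i\big[v_iT_\tau(y_i)+\kappa a(|y_i|-\tau)_+\big],\qquad\|v\|_\infty\le\kappa a.$$

The $i$th term has successive slopes $-\kappa a$, $v_i$, $\kappa a$. This proves convexity and the bound on $w$.

Now freeze the coordinates with $|y_i|\ge\tau$. Near $y$, each $c_\alpha(T_\tau\,\cdot)$ is affine in the remaining coordinates, and the second sum is constant. The sum and chain rules give $w_i=\sum\beta_\alpha\psi_\alpha(i)$ at those coordinates, with $\beta_\alpha$ as stated. ∎

The lemma is related to the representation of Huber's loss by $\ell^1$-penalized outlier variables (see Sardy, Tseng and Bruce (2001)). There the outlier variables are discarded after fitting. Here $o$ remains part of the estimator, and we must pay for it.

## 3. Regularized regression.

We begin with what no penalty can do. The last part of the theorem also covers a smoothing parameter chosen from a grid by any data-driven rule.

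**Theorem 3.1.** *Let $1\le p,r\le\infty$ and $s>1/p$. Let the errors be independent Student variables with $q\ge2$ degrees of freedom, and put $\mathcal R=\sup_{g\in\mathcal B}\mathbb E\|\hat g-g\|_r$. For large $m$:*

*(a) Every estimator has $\mathcal R\ge cm^{-\gamma_{\rm all}}$.*

*(b) Every penalized estimator has $\mathcal R\ge cm^{-\gamma_{\rm pen}}$.*

*(c) Let $\hat g$ be selected, by any measurable rule, from $K$ penalized estimators, where $\log K=o(\log m)$. Then $\mathcal R\ge cK^{-3}m^{-\min(\gamma_1,\dots,\gamma_4)}$. If the $K$ penalties are convex, then $\mathcal R\ge cK^{-3}m^{-\gamma_{\rm cvx}}$.*

**Proof of Theorem 3.1.** Part (a) is classical. The logarithm of the Student density has a bounded second derivative, so the Kullback divergence between the models $g$ and $g'$ is at most $C|g-g'|^2$. Assouad's lemma, applied to $ch^s\sum u_I\chi_I$ with $u_I\in\{0,1\}$ and $h\asymp m^{-1/(2s+1)}$, gives $\gamma_1$. The two-point bound for $0$ and $ch^{s'}\chi_I$, with $h\asymp m^{-1/(2s'+1)}$, gives $\gamma_2$. See Tsybakov (2009, Chapter 2).

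Note that $\gamma_5$ and $\gamma_6$ are weighted means of $\rho$ and $1-1/q$. If $\rho\ge1-1/q$, both are at least $1/2>\gamma_1$ and can be ignored. Otherwise $\gamma_6\le\gamma_5$.

*Planting an outlier.* Fix a dyadic $h$ with $N\ge4$. Let $\mathcal C$ be the set of the $m/2$ indices in the middle halves of the dyadic intervals of length $h$. For $M\ge1$ put $\pi=\mathbb P(\epsilon_0\in[M,2M])\asymp M^{-q}$, and assume $\mu=m\pi/2\ge1$. Let $Z(\epsilon)$ count the $i\in\mathcal C$ with $\epsilon_i\in[M,2M]$. The event $E_0=\{Z(\epsilon)\le8\mu\}$ has probability at least $7/8$.

Draw $i$ uniformly from $\mathcal C$, and draw $\xi$ from the error law conditioned on $[M,2M]$. Form $\epsilon'$ from $\epsilon$ by replacing $\epsilon_i$ with $\xi$. For every $F\ge0$,

$$\mathbb EF(\epsilon',i)=\mu^{-1}\,\mathbb E\sum_{i'\in\mathcal C}1\{\epsilon_{i'}\in[M,2M]\}F(\epsilon,i').$$

On $E_0$ we have $Z(\epsilon')\le9\mu$. Also, for any set $G$ of indices, Hölder's inequality gives

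$$\sum_{i\in G}|v_i|\le|G|^{1-\rho}m^\rho\|v\|_r. \tag{3.1}$$

So if $g\in\mathcal B$ is random and independent of $(\epsilon,i,\xi)$, the error $e'=\hat g(g+\epsilon')-g$ satisfies

$$\mathbb E\big[\|e'\|_r;E_0\big]\le9\mathcal R,\qquad\mathbb E\big[|e'_i|;E_0\big]\le18\pi^{-\rho}\mathcal R. \tag{3.2}$$

*Proof of (c).* Put $k=K+1$ and $a=c_1h^{s'}/k$, with $c_1$ small. Starting each time from the same $\epsilon$, carry out the planting $k$ times independently. This gives sites $i_j$, lying in intervals $I_j$, and vectors $\epsilon^j$, each with one planted value. Let

$$b^j=a\chi_{I_j},\qquad g^j=\sum_{j'\ne j}b^{j'},\qquad y^j=g^j+\epsilon^j,\qquad e^j=\hat g(y^j)-g^j.$$

By (2.2), $g^j\in\mathcal B$, and (3.2) applies to $e^j$ and $i_j$. For $j'\ne j$, the vector $y^j$ does not depend on the position of $i_{j'}$ within $I_{j'}$. Averaging over that position and using (3.1), we get

$$\mathbb E\big[|e^j(i_{j'})|;E_0\big]\le18h^{-\rho}\mathcal R. \tag{3.3}$$

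Let $E\subset E_0$ be the event on which, in addition, the $I_j$ are distinct and all $|\epsilon_{i_j}|\le M/2$. In the choices below $k^2h$ and $kM^{-q}$ tend to zero, so $\mathbb P(E)\ge1/2$.

Two of the $k$ data vectors, say $y^j$ and $y^{j'}$, select the same penalty. Put $b=b^j-b^{j'}$, $z=\epsilon^j-\epsilon^{j'}$ and $d=e^j-e^{j'}$. Then

$$y^j-y^{j'}=z-b,\qquad\hat g(y^j)-\hat g(y^{j'})=d-b.$$

On $E$, the vector $z$ has two nonzero entries, of modulus at most $5M/2$. Moreover $\langle z,b\rangle\ge aM$ and $|b|^2\le2Na^2$. Inequalities (2.4) and (2.5) read, respectively,

$$\langle z,b\rangle\le\langle d,z\rangle-\langle d,b\rangle+|b|^2,\qquad\langle z,b\rangle\le\langle d,z\rangle+\langle d,b\rangle-|d|^2.$$

Suppose that $4Na\le M$, or that the penalties are convex. In either case, on $E$,

$$\frac{aM}2\le|\langle d,z\rangle|+|\langle d,b\rangle|\le\frac{5M}2\sum_{j,j'}|e^j(i_{j'})|+2aNh^{-\rho}\sum_j\|e^j\|_r,$$

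where the sums run over all indices from $1$ to $k$. Taking expectations with (3.2) and (3.3) gives

$$\mathcal R\ge ck^{-2}\min\{a\min(\pi,h)^\rho,\ Mh^\rho/N\}. \tag{3.4}$$

We make three choices, with $c_2$ small enough that $\mu\ge1$.

- Take $M=c_2m^{1/q}$ and $h\asymp m^{-(1-1/q)/(s'+1)}$. Then $\pi\asymp1/m$, and $4Na\le M$ for small $c_1$. This gives $\gamma_3$.
- Take $h\asymp m^{-1/(s'+1+1/q)}$ and $M=h^{-1/q}$. Then $\pi\asymp h$, and again $4Na\le M$. This gives $\gamma_4$.
- For convex penalties and $\rho<1-1/q$, take $M=c_2m^{1/q}$ and $h\asymp m^{-(1-1/q-\rho)/(s'+1-\rho)}$. This gives $\gamma_6$.

Together with (a), these prove (c).

*Proof of (b).* Only $\gamma_5$ remains, and we may assume $\rho<1-1/q$. Take

$$M=c_2m^{1/q},\qquad h\asymp m^{-(1-1/q-\rho)/(s+1-\rho)},\qquad a=c_1h^s.$$

Let $g=a\sum u_I\chi_I\in\mathcal B$, with the $u_I$ independent and uniform on $[0,1]$. Plant one outlier, at a site $i$ in an interval $I$. The event $E=E_0\cap\{|\epsilon_i|\le M/2\}$ has probability at least $1/2$, and on it $\Delta=\xi-\epsilon_i\ge M/2$.

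Write $g_u$ for $g$ with $u_I$ replaced by $u$. Let $e(u)$ and $e'(u)$ be the errors of $\hat g$ at $g_u+\epsilon$ and $g_u+\epsilon'$. With $\Phi$ the convex function associated with $\hat g$, set

$$F(u)=\Phi(g_u+\epsilon')-\Phi(g_u+\epsilon).$$

Since $\hat g\in\partial\Phi$, the function $F$ is Lipschitz on $[0,1]$, and

$$\Delta\big(au+e_i(u)\big)\le F(u)\le\Delta\big(au+e'_i(u)\big),\qquad F'(u)=a\langle e'(u)-e(u),\chi_I\rangle\ \text{ a.e.}$$

Insert these into $\int_0^{1/2}[F(u+\frac12)-F(u)]\,du\le\frac12\int_0^1|F'|$. On $E$ we obtain

$$\frac a4\le\int_0^1\Big[|e_i(u)|+|e_i'(u)|+\frac{aN}{Mh^\rho}\big(\|e(u)\|_r+\|e'(u)\|_r\big)\Big]du.$$

For uniform $u$, the function $g_u$ has the law of $g$ and is independent of $(\epsilon,i,\xi)$. Thus (3.2) applies to $e'$, while $\mathbb E|e_i|\le2\mathcal R$. It follows that $\mathcal R\ge c\min(am^{-\rho},Mh^\rho/N)\ge cm^{-\gamma_5}$. ∎

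We turn to the construction of penalties. Consider coefficients of size $a$, at scale $h$, occupying intervals of total length $t$. In view of (2.3), call $(h,t,a)$ *admissible* if

$$1/m\le h\le t\le1,\qquad0<a\le h^st^{-1/p}.$$

Then $a\le h^{s'}\le1$. Let $\omega(\nu)=\nu^{1/2}$ for $\nu\le1$ and $\omega(\nu)=\nu^\rho$ for $\nu\ge1$. Define

$$P(a,M)=am^{-\rho}\omega(mM^{-q}),\qquad S(h,t,M)=\frac MNh^\rho\,\omega(mtM^{-q}),\qquad V(h,t,a,M)=\min\Big(a,\frac MN\Big)t^\rho.$$

These are the costs of the available remedies. Ignoring the coefficients costs $at^\rho$. Clipping at $M$ costs $P$, through the term $o$ of Lemma 2.1. Letting errors of size $M$ act on the coefficients costs $S$, and thresholding above their effect costs $V$. The next lemma shows that some remedy is always affordable.

**Lemma 3.1.** *Let $(h,t,a)$ be admissible, with $h$ not necessarily dyadic, and let $M\ge N^{1/q}$. Then*

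*(i) $\min(a,N^{-1/2})\,t^\rho\le m^{-\gamma_{\rm all}}$;*

*(ii) if $M\ge aN$, then $\min\{at^\rho,P(a,M)\}\le m^{-\gamma_{\rm pen}}$;*

*(iii) $\min\{at^\rho,P(a,M),S(h,t,M)\}\le m^{-\gamma_{\rm pen}}$;*

*(iv) $\min\{V(h,t,a,M),P(a,M),S(h,1,M)\}\le m^{-\gamma_{\rm cvx}}$.*

**Proof.** (i) The number $a_1=\min(a,N^{-1/2})$ satisfies $a_1^{2s'+1}\le m^{-s'}$ and $a_1^{2s+1}\le m^{-s}t^{-1/p}$. Let $t_0=m^{-1/(2s'+1)}$. For $t\le t_0$ the first inequality gives $a_1t^\rho\le m^{-\gamma_2}$. For $t_0\le t\le1$ the second bounds $a_1t^\rho$ by a power function of $t$, with endpoint values $m^{-\gamma_2}$ and $m^{-\gamma_1}$.

(ii) In the rest of the proof, $\pi=M^{-q}\le1/N$. If $\pi\le1/m$, then $\omega(m\pi)\le m^{1/q}/M\le1$, so

$$P\le m^{-\rho}\min(h^{s'},m^{1/q-1}/h)\le m^{-\gamma_3}.$$

Otherwise we must bound $au^\rho$, where $u=\min(t,\pi)\in[1/m,1]$. We have $a\le h^{s'}$, $a\le h^su^{-1/p}$ and $ah\le u^{-1/q}/m$. Hence

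$$a^{s'+1}\le(u^{-1/q}/m)^{s'},\qquad a^{s+1}\le(u^{-1/q}/m)^su^{-1/p}.$$

Let $u_0=m^{-1/(s'+1+1/q)}$. Use the first inequality on $[1/m,u_0]$ and the second on $[u_0,1]$. Each bounds $au^\rho$ by a power function of $u$. The values at $1/m$, $u_0$ and $1$ are $m^{-\gamma_3}$, $m^{-\gamma_4}$ and $m^{-s/(s+1)}\le m^{-\gamma_1}$.

For (iii) and (iv) we may take $a=h^st^{-1/p}$. We use three observations. First,

$$V\le m^{-\gamma_{\rm pen}}\quad\text{if }\pi\ge t\text{ or }\pi=1/N. \tag{3.5}$$

The first case is (ii) with $\min(a,M/N)$ in place of $a$. The second is (i), because then $M/N\le N^{-1/2}$. Next, a weighted geometric mean shows that

$$\min(h^\sigma m^{-\rho},\ m^{1/q-1}h^{\rho-1})\le\begin{cases}m^{-\gamma_5},&\sigma=s,\\ m^{-\gamma_6},&\sigma=s'.\end{cases} \tag{3.6}$$

Finally, the minimum of two affine functions on a compact three-dimensional polytope attains its maximum on an edge. To see this, cut the polytope along the plane where the functions agree; the vertices of both pieces lie on original edges. We apply this in the variables $(\log h,\log t,\log\pi)$.

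(iii) If $\pi<1/(mt)$, raising $\pi$ to $1/(mt)$ decreases neither $P$ nor $S$, since $q\ge2$. So assume $1/(mt)\le\pi\le1/N$. Then

$$P=a\pi^\rho,\qquad S=\frac MN(N\pi t)^\rho,\qquad\min(at^\rho,S)\le V.$$

By (3.5), it remains to bound $\min(P,S)$ on the polytope

$$h\ge1/m,\qquad t\le1,\qquad1/(mt)\le\pi\le\min(t,1/N),$$

where $P\le at^\rho$. The faces $\pi=t$ and $\pi=1/N$ are covered by (3.5), and the face $h=1/m$ by (i). The only other edge is $t=1$, $\pi=1/m$, where (3.6) applies with $\sigma=s$.

(iv) If $\pi\le1/m$, then $P$ and $S(h,1,M)$ are bounded by the two terms in (3.6) with $\sigma=s'$. If $\pi\ge t$, use (3.5). In the remaining case the minimum is at most

$$\min\Big\{h^st^{-1/p}\pi^\rho,\ \frac MN\min(t,N\pi)^\rho\Big\}.$$

Replacing $t$ by $\min(t,N\pi)$ does not decrease this expression. So it suffices to bound $\min(a\pi^\rho,Mt^\rho/N)$ on the polytope

$$\max(\pi,h)\le t\le N\pi\le1,$$

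where it is at most $V$. The faces $t=\pi$ and $N\pi=1$ are covered by (3.5). The only other edge is $t=h$, $\pi=1/m$, where (3.6) applies with $\sigma=s'$. ∎

We also need to control clipped noise. Let $\mathcal T_N$ be the set of powers of two in $[\ell^4\sqrt N,m^2]$, and let $\tau_N$ be its least element. For a dyadic interval $I$, let $X_I$ be the least element of $\mathcal T_N$ that bounds all $|\epsilon_i|$ with $x_i\in I$; put $X_I=m^2$ if there is none. Thus, for $M\in\mathcal T_N$, the relation $X_I\ge M>\tau_N$ implies that $I$ contains an error of modulus above $M/2$. By the *size* of a random vector $v$ we mean $(\mathbb E\|v\|_r^2)^{1/2}$.

**Lemma 3.2.** *Assume (1.1).*

*(i) Let $M\ge2$. The vector with entries $a1\{|\epsilon_i|>M/2\}$ has size at most $CP(a,M)$. Fix a family of dyadic intervals of length $h$ and total length at most $t$. The vector equal to $M/N$ on those that contain an error of modulus above $M/2$, and to zero elsewhere, has size at most $CS(h,t,M)$.*

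*(ii) There is an event $\Omega$, with $\mathbb P(\Omega^c)\le m^{-3}$, on which the following hold for every dyadic $I$. For all powers of two $\tau\in[2,m^2]$,*

$$\#\{i:x_i\in I,\ |\epsilon_i|>\tau/2\}\le C(N\tau^{-q}+\ell). \tag{3.7}$$

*For all $\alpha$ attached to $I$, all $\tau\in\mathcal T_N$ and all $v$ with $\|v\|_\infty<\ell^4/2$,*

$$\big|c_\alpha(T_\tau(\epsilon+v))-c_\alpha(v)\big|\le C\ell\min(X_I,\tau)/N. \tag{3.8}$$

**Proof.** (i) Among at most $mt$ given indices, let $Z$ count those with $|\epsilon_i|>M/2$, and put $\nu=mtM^{-q}$. Then $\mathbb EZ^2\le C(\nu+\nu^2)$. Hence $\mathbb E[Z^{2\rho};Z>0]\le C\omega(\nu)^2$: use $Z^{2\rho}\le Z^2$ when $\nu\le1$, and Jensen's inequality otherwise. Both vectors vanish when $Z=0$. Otherwise their norms are at most $a(Z/m)^\rho$, with $t=1$, and $(M/N)(hZ)^\rho$.

(ii) Bernstein's inequality and a union bound give (3.7). Each $T_{\tau_N}\epsilon_i$ is bounded by $\tau_N$, has variance at most $C\ell$, and has mean at most $Q/\tau_N\le Q\tau_N/N$ in modulus. The same argument therefore gives $|c_\alpha(T_{\tau_N}\epsilon)|\le C\ell\tau_N/N$ for all $\alpha$.

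The vector $T_\tau(\epsilon+v)-v-T_{\tau_N}\epsilon$ vanishes wherever $|\epsilon_i|\le\tau_N/2$. By (3.7), this leaves at most $C\ell$ points of $I$. At these it is bounded by $3\min(X_I,\tau)$, and (3.8) follows. ∎

We can now show that the exponents in (1.3) are attained.

**Theorem 3.2.** *Let $1\le p,r\le\infty$, $s>1/p$ and $q\ge2$. For large $m$ there are an estimator, a penalized estimator, and a penalized estimator with convex penalty, such that*

$$\sup_{g\in\mathcal B}\big(\mathbb E\|\hat g-g\|_r^2\big)^{1/2}\le C(\log m)^{10}\,m^{-\gamma},$$

*with $\gamma=\gamma_{\rm all}$, $\gamma_{\rm pen}$ and $\gamma_{\rm cvx}$ respectively. They depend only on $m$, $\mathcal B$, $r$ and $q$. The bounds hold for all independent centred errors satisfying (1.1).*

**Proof of Theorem 3.2.** All three estimators will be bounded by $C\ell^5\sqrt m$, so $\Omega^c$ contributes negligibly. We work on $\Omega$.

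*Arbitrary estimators.* Soft threshold each $c_\alpha(T_{\tau_N}Y)$ at $\ell^2\tau_N/N$. By (3.8), the error in a coefficient is at most $\min(|\theta_\alpha|,4\ell^6N^{-1/2})$. Coefficients of modulus at most $1/m$ contribute $\mathcal O(\ell/m)$. Sort the others into $\mathcal O(\ell^2)$ groups, by level and by the power of two $a$ with $a<|\theta_\alpha|\le2a$. If a group occupies total length $t$, then $(h,t,a/A)$ is admissible by (2.3). Lemma 3.1(i) bounds the total error by $C\ell^8m^{-\gamma_{\rm all}}$.

*Arbitrary penalties.* Put $R=m^{-\gamma_{\rm pen}}$. For $a\in2^{\mathbb Z}$ let

$$\eta_a(x)=\operatorname{sign}(x)\min\{(|x|-a)_+,a\},$$

and let $H_a$ be a primitive of $\eta_a$. It is convex and $a$-Lipschitz. Since $\sum_a\eta_a(x)=x$, the vector $g$ is the sum of the *slices*

$$g^{h,a}=\sum_{\alpha\in\Lambda_h}\eta_a(\theta_\alpha)\psi_\alpha.$$

Slices with $a>Ah^{s'}$ vanish, and those with $a<1/m$ sum to $\mathcal O(\ell/m)$. There remain $\mathcal O(\ell^2)$ slices, each of which gets its own clipping level.

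For such a slice let $t$ be the largest number in $[h,1]$ with $a\le2Ah^st^{-1/p}$. By (2.3), the intervals with $\theta_I\ge a/2$ have total length at most $t$. Put $a'=a/\ell^6$, so that $(h,t,a')$ is admissible. If $a't^\rho\le R$, discard the slice, at a cost of at most $\kappa\ell^6R$. Otherwise keep it, and let $\tau=\tau(h,a)$ be the least element of $\mathcal T_N$ with $P(a',\tau)\le R$. It exists because $m^2$ qualifies. Define

$$\Phi=\sum_{(h,a)\text{ kept}}\Phi_{h,\tau(h,a),H_a},\qquad J(f)=2\Phi^*(f)-|f|^2.$$

Every minimizer in (1.2) is a sum of vectors of the form (2.6), one for each kept slice. We compare each with its $g^{h,a}$.

For a kept slice, Lemma 3.1(i) gives $N^{-1/2}<a'$ and $N^{-1/2}t^\rho\le R$. If $M\in\mathcal T_N$ and $\tau_N<M\le\tau$, then $P(a',M/2)>R$. Parts (ii) and (iii) of that lemma then give

$$M<2a'N,\qquad S(h,t,M)\le2S(h,t,M/2)\le2R. \tag{3.9}$$

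Whether or not $\tau=\tau_N$, it follows that $\tau/N\le2a/\ell^2$. By (3.8),

$$|c_\alpha(T_\tau Y)-\theta_\alpha|\le C\ell\min(X_I,\tau)/N<a/2.$$

Hence $\beta_\alpha=\eta_a(\theta_\alpha)=0$ on intervals with $\theta_I<a/2$. On the other intervals,

$$|\beta_\alpha-\eta_a(\theta_\alpha)|\le C\ell\min(X_I,\tau)/N.$$

Those with $\min(X_I,\tau)=\tau_N$ contribute at most $C\ell^5N^{-1/2}t^\rho\le C\ell^5R$. For each of the $\mathcal O(\ell)$ larger values $M$, those with $\min(X_I,\tau)=M$ contribute a vector of size at most $C\ell R$, by Lemma 3.2(i) and (3.9).

Finally, $|Y_i|\ge\tau$ implies $|\epsilon_i|>\tau/2$, so the term $o$ has size at most $CP(a,\tau)\le C\ell^6R$. Summing over the slices gives $C\ell^8R$.

*Convex penalties.* Fix a target $R\ge m^{-1/2}$, to be chosen at the end. At level $h$, call $M\in\mathcal T_N$ *costly* if $M=\tau_N$ or $S(h,1,M)>2R$. For $\tau\in\mathcal T_N$ let $\tau^-$ be the largest costly element not exceeding $\tau$. Put

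$$a_\tau=\min\Big\{\ell,\frac{Rm^\rho}{\omega(m\tau^{-q})}\Big\},\qquad\vartheta_\tau=\ell^3\Big(\frac{\tau^-}N+R\Big),\qquad H_{h,\tau}(x)=a_\tau(|x|-\vartheta_\tau)_+.$$

Then $P(a_\tau,\tau)\le R$, with equality if $a_\tau<\ell$. Also $a_{m^2}=\ell$. Define

$$\Psi=\sum_h\sum_{\tau\in\mathcal T_N}\Phi_{h,\tau,H_{h,\tau}},\qquad J=2\Psi^*. \tag{3.10}$$

The estimator satisfies $\hat g\in\partial\Psi(\epsilon+v)$, where $v=g-\hat g$. By Lemma 2.1, $\|v\|_\infty\le C\ell^3<\ell^4/2$, and

$$\hat g=\sum_\alpha\beta_\alpha\psi_\alpha+\sum_{h,\tau}o^{h,\tau},\qquad\beta_\alpha=\sum_\tau\beta_{\alpha,\tau},\qquad\beta_{\alpha,\tau}\in\partial H_{h,\tau}\big(c_\alpha(T_\tau(\epsilon+v))\big).$$

Here $|o_i^{h,\tau}|\le2\kappa a_\tau1\{|\epsilon_i|>\tau/2\}$. The sum $o$ of these vectors therefore has size at most $C\ell^2R$.

Although $\hat g$ is defined implicitly, its coefficients can be studied one at a time. We have $a_\tau\tau^{-q}\le P(a_\tau,\tau)\le R$. So (3.7) gives $|c_\alpha(o)|\le C(\ell^2R+\ell^4/N)$ for any $\alpha$ attached to an interval $I$ with $N$ points. Put

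$$d_\alpha=\theta_\alpha-\beta_\alpha,\qquad w_I=\frac{\ell^2}N\sum_{M\text{ not costly}}M\,1\{X_I\ge M\}.$$

Then $c_\alpha(v)=d_\alpha-c_\alpha(o)$. The number $\min(X_I,\tau)$ is either costly, and so at most $\tau^-$, or appears in the sum defining $w_I$. Hence (3.8) gives

$$\big|c_\alpha(T_\tau(\epsilon+v))-d_\alpha\big|<\vartheta_\tau+w_I\qquad\text{for all }\tau\in\mathcal T_N. \tag{3.11}$$

Let $\tau(\alpha)$ be the least $\tau\in\mathcal T_N$ with $a_\tau\ge|\theta_\alpha|$. We claim that

$$|d_\alpha|\le w_I+\min\{|\theta_\alpha|,\,2\vartheta_{\tau(\alpha)}\}. \tag{3.12}$$

By symmetry assume $\theta_\alpha\ge0$. If $d_\alpha<-w_I$, then (3.11) makes every $\beta_{\alpha,\tau}\le0$, so $d_\alpha\ge0$, a contradiction. If $d_\alpha>w_I$, then every $\beta_{\alpha,\tau}\ge0$, so $d_\alpha\le\theta_\alpha$. If moreover $d_\alpha>w_I+2\vartheta_{\tau(\alpha)}$, then $\beta_{\alpha,\tau(\alpha)}=a_{\tau(\alpha)}\ge\theta_\alpha$, so $d_\alpha\le0$, again a contradiction. This proves (3.12).

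By Lemma 3.2(i), the terms $w_I$ contribute a total size of at most $C\ell^4R$. In the other term of (3.12), coefficients of modulus at most $1/m$ contribute $\mathcal O(\ell/m)$. Sort the rest into $\mathcal O(\ell^3)$ groups, by level, by the power of two $a$ with $a<|\theta_\alpha|\le2a$, and by $M=\tau(\alpha)^-$. A group occupying total length $t$ has $(h,t,a/A)$ admissible, and contributes at most

$$C\ell^3\big[R+\min(a,M/N)\,t^\rho\big].$$

If $M=\tau_N$, the last term in the bracket is at most $C\ell^4m^{-\gamma_{\rm all}}$, by Lemma 3.1(i). If $M>\tau_N$, then $a_{M/2}<|\theta_\alpha|\le\min(2a,A)<\ell$ and $S(h,1,M)>2R$. Consequently

$$P(a/A,M/2)>R/(2A),\qquad S(h,1,M/2)>R.$$

Let $U$ be the supremum of $V(h,t,a,M)$ over all admissible $(h,t,a)$ and $M\ge\sqrt N$ such that $P(a,M)>R/(2A)$ and $S(h,1,M)>R$; put $U=0$ if there are none. We have shown that

$$\big(\mathbb E\|\hat g-g\|_r^2\big)^{1/2}\le C\ell^6\big(R+U+\ell^4m^{-\gamma_{\rm all}}\big). \tag{3.13}$$

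Take $R=\ell m^{-\gamma_{\rm cvx}}$. Lemma 3.1(iv) gives $U\le m^{-\gamma_{\rm cvx}}$, and the theorem follows. ∎

For quadratic loss, and with a little more smoothness, the penalty can be chosen without knowing the ball or the errors.

**Corollary 3.1.** *Fix a power of two $D$. For large $m$ there is a convex penalty, depending only on $m$ and $D$, with the following property. If $1\le p\le\infty$ and $1/p+1/2\le s<D$, and the errors are independent and centred with bounded variances, then for every ball $\mathcal B$ of $B^s_{p,p}([0,1])$,*

$$\sup_{g\in\mathcal B}\big(\mathbb E\|\hat g-g\|_2^2\big)^{1/2}=\mathcal O\big((\log m)^{10}\,m^{-s/(2s+1)}\big).$$

**Proof.** Use (3.10) with $r=q=2$ and $R=m^{-1/2}$. Now $\gamma_{\rm all}=s/(2s+1)$ and $P(a,M)=a/M$. In the definition of $U$ we therefore have $M<2Aa\sqrt m$. Put $\sigma=\min(s,1)$. Admissibility and $s'\ge1/2$ give $at^{1/2}\le h^{\min(s,s'+1/2)}\le h^\sigma$. Hence

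$$V\le2Ah^\sigma\min(1,m^{-1/2}/h)\le2Am^{-\sigma/2}.$$

Since $s\ge1/2$, we have $\sigma/2\ge s/(2s+1)$, and (3.13) completes the proof. ∎

## 4. Computations and examples.

We evaluate (1.3) first for the two norms used by Antoniadis (1996).

Let $r\le2$, which includes the root mean squared error. Then $\gamma_3$, $\gamma_5$ and $\gamma_6$ are at least $1/2$, and so is $\gamma_2$. Since $s\le s'+1$,

$$\gamma_4\ge\frac{2s'+1}{2s'+3}\ge\frac{s'+1}{2s'+3}\ge\gamma_1.$$

All three exponents thus equal $s/(2s+1)$. The sum of squares can be kept, because the penalty alone supplies the robustness needed for this exponent.

For the maximum deviation, $r=\infty$, we find

$$\gamma_{\rm all}=\frac{s'}{2s'+1},\qquad\gamma_{\rm pen}=\gamma_{\rm cvx}=\min\Big\{\frac{s'}{2s'+1},\ \frac{s'(1-1/q)}{s'+1}\Big\}.$$

Some penalty attains the minimax exponent if and only if $q\ge2+1/s'$. With Student errors on three degrees of freedom, every penalty misses it on the Sobolev balls $H^s$ with $1/2<s<3/2$.

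More generally, let $r\ge p(2s+1)$, so that $\gamma_{\rm all}=\gamma_2$. In this range $\gamma_6\le\min(\gamma_3,\gamma_5)$. Comparing $\gamma_4$ and $\gamma_6$ with $\gamma_2$ shows that a convex penalty attains the minimax exponent exactly when

$$q\ge\max\Big\{\frac1{s'},\ \frac{2s'+1}{s'+2\rho(1-\rho)}\Big\}.$$

The second number exceeds $2$, so finite variance is never sufficient here.

Table 4.1 shows that none of $\gamma_3,\dots,\gamma_6$ can be dropped from (1.3). In its second row, nonconvex penalties are strictly better than convex ones and strictly worse than unrestricted estimators.

| $s$ | $p$ | $r$ | $q$ | $\gamma_{\rm all}$ | $\gamma_{\rm pen}$ | $\gamma_{\rm cvx}$ |
|---|---|---|---|---|---|---|
| 2 | 1 | 2 | 2 | 0.400 | 0.400 ($\gamma_1$) | 0.400 ($\gamma_1$) |
| 2 | 1 | 10 | 2 | 0.367 | 0.350 ($\gamma_3$) | 0.311 ($\gamma_6$) |
| 1.1 | 1 | 4 | 2 | 0.292 | 0.219 ($\gamma_4$) | 0.219 ($\gamma_4$) |
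| 1 | $\infty$ | 8 | 2 | 0.333 | 0.325 ($\gamma_5$) | 0.325 ($\gamma_5=\gamma_6$) |
| 1 | 2 | $\infty$ | 3 | 0.250 | 0.222 ($\gamma_3$) | 0.222 ($\gamma_3=\gamma_6$) |

Table 4.1: Rate exponents, with the term attaining the minimum.

The exponents are continuous in $q$. The strict gaps shown at $q=2$ therefore persist for Student errors of finite variance with $q$ close to $2$.

Three limitations remain. We have not determined the logarithmic factors. The bound $\gamma_5$ is proved for a single penalty only, whereas the other bounds allow the data-driven selection of Theorem 3.1(c). Finally, the penalties of Theorem 3.2 were built to attain the exponents, and their behaviour at moderate sample sizes has not been examined.
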